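# Optimal Rates for Nonparametric F-Score Classification with Selective Labels

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study classification under the F-score when the label of an item is revealed only if the item is predicted positive. We determine the minimax rate of the excess score, up to logarithmic factors, under β-Hölder smoothness, the strong density assumption and the α-margin assumption. The rate is a sum of two terms. The first, $n^{-(1+\alpha)/(3+\alpha)}$, is the cost of the unknown threshold, which is negligible when all labels are observed. It depends neither on smoothness nor on dimension, unlabeled data do not reduce it, and it disappears if the probability of the positive class is known. The second term is the cost of the decision boundary. For $\beta>1$ it can be polynomially larger than the Audibert–Tsybakov rate, and its exponent depends on $\lceil1/\alpha\rceil$. It also gives the minimax regret of smooth one-armed contextual bandits without regularity conditions on the decision regions. In set-valued classification only the second term is present.

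**Keywords:** F-score, selective labels, minimax rate, margin assumption, contextual bandits

## 1. THE PROBLEM

Let $(\mathbf X,Y)\in\mathbb R^d\times\{0,1\}$ have law $\mathbb P$, marginal $\mathbb P_{\mathbf X}$, regression function $\eta(\mathbf X)=\mathbb E[Y|\mathbf X]$ and prevalence $\pi=\mathbb P(Y=1)>0$. For $b>0$, the $\mathrm F_b$-score of a classifier $g$ is

$$\mathrm F_b(g)=\frac{(1+b^2)\,\mathbb P(Y=1,\,g(\mathbf X)=1)}{b^2\pi+\mathbb P(g(\mathbf X)=1)},$$

a weighted harmonic mean of precision and recall. We denote its maximum by $\mathrm F_b^*$.

In many applications of this score, such as retrieval, fraud detection and screening, the labels come from inspecting the items that the system flags. Precision is then observed, while recall is not. We model this as follows. Independent copies $(\mathbf X_t,Y_t)$, $t=1,\dots,n$, of $(\mathbf X,Y)$ arrive one at a time. A *procedure* $A$ sees $\mathbf X_t$ and chooses $A_t\in\{0,1\}$, using its past observations and possibly independent randomness. It observes $Y_t$ only if it *flags* the item, that is, if $A_t=1$. With

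$$T=\frac1n\sum_{t=1}^n\mathbf E[A_tY_t],\qquad Q=\frac1n\sum_{t=1}^n\mathbf E[A_t],$$

the run has precision $T/Q$ and recall $T/\pi$. Its excess score is

$$\mathcal E_b(A)=\mathrm F_b^*-\frac{(1+b^2)\,T}{b^2\pi+Q}.$$

Our goal is to find how small $\mathcal E_b(A)$ can be made.

**Related works and contributions.** The optimal classifier compares $\eta$ with a threshold that depends on the whole distribution [23]. For fully labeled samples, Chzhen [10] improved the bounds of Yan et al. [22] and proved that the minimax excess score is of order $n^{-(1+\alpha)\beta/(2\beta+d)}$ when $\alpha\beta\le d$. This is the rate of Audibert and Tsybakov [2] for the misclassification risk. So the unknown threshold costs nothing, and it can even be fitted on unlabeled data. Refitting at doubling times gives the same rate for a run in which every label is revealed. Della Vecchia [12] extends the post-processing analysis to linear-fractional measures. Online maximization with full feedback is studied in [6, 17]. Cohen et al. [11] consider a different partial feedback, in which positives missed by the learner can also be observed.

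Our feedback model is known as apple tasting [15] or selective labels [18]. With a known threshold it is a one-armed contextual bandit. For such bandits the Audibert–Tsybakov exponent is attained when $\beta\le1$ [19, 20]. Hu et al. [16] attain it for $\beta>1$ under the additional assumption that the optimal decision regions are regular sets. We know of no minimax result for the F-score under this feedback.

We prove (Theorems 5 and 7) that, up to logarithmic factors, the minimax excess score is

$$n^{-\frac{1+\alpha}{3+\alpha}}+n^{-\gamma}.\tag{1}$$

The exponent $\gamma$ is defined in Eq. (6). Its main special cases are the following.

| Regime | $\gamma$ |
|---|---|
| $\beta\le1$ or $\alpha\beta\le1$ | $\frac{(1+\alpha)\beta}{2\beta+d}$ |
| $\beta\ge1$ and $\alpha\ge1$ | $\frac{(1+\alpha)\beta}{(2+\alpha)\beta+d-\alpha}$ |
| $1/\alpha$ is an integer not exceeding $\beta$ | $\frac{(1+\alpha)\beta}{(2+\alpha)\beta+d-1}$ |

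The first term of (1) shows that the threshold is no longer free. It depends on the number of positives in regions that should never be flagged, and counting them costs precision. For $\beta\le1$ this term dominates exactly when $d<(1+\alpha)\beta$. For $\alpha\le1$ it excludes rates faster than $n^{-1/2}$, whatever the smoothness. At $\alpha=0$ it equals $n^{-1/3}$, the rate typical of partial monitoring games in which information has to be bought [4]. We also show that the term disappears when $\pi$ is known, and that it can make adaptation to $\alpha$ impossible.

The second term is present even when the threshold is known. It shows that the regularity assumption of [16] cannot be dropped, and it gives the optimal exponent without that assumption (Corollary 10). Section 5 treats the set-valued F-score considered in [10].

**Notation.** We write $a\wedge a'$ and $a\vee a'$ for the minimum and the maximum, $a_+=a\vee0$, and $\lambda=\log n$. Positive constants $c,C$ may change from line to line. They depend only on $b$, $d$ and the constants in the assumptions, and $n$ is always larger than such a constant. The relation $a\lesssim a'$ means $a\le C\lambda^Ca'$, while $a\asymp a'$ means $ca'\le a\le Ca'$. For a cube $I$, the concentric cube with three times its side is $I^+$. The support of $\mathbb P_{\mathbf X}$ is $\mathcal X$.

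## 2. REMINDER ON THE $\mathrm F_b$-SCORE

**Theorem 1** (Zhao et al. [23]; see [10, Theorem 1]). *The equation*

$$b^2\pi\theta=\mathbb E(\eta(\mathbf X)-\theta)_+\tag{2}$$

*has a unique solution $\theta^*\in[0,1]$. The classifier $\mathbb I\{\eta>\theta^*\}$ is optimal, and $\mathrm F_b^*=(1+b^2)\theta^*$.*

Put $f=\eta-\theta^*$. Define the *loss* of round $t$ and its expected average by

$$\ell_t=f(\mathbf X_t)_+-A_tf(\mathbf X_t),\qquad R=\frac1n\sum_{t=1}^n\mathbf E\ell_t .$$

Thus $\ell_t=|f(\mathbf X_t)|$ if $A_t$ differs from the optimal decision, and $\ell_t=0$ otherwise. The next statement is the sequential form of [10, Lemma 2].

**Lemma 2.** *Every procedure satisfies $\mathcal E_b(A)=(1+b^2)R/(b^2\pi+Q)$. In particular, $R\le\mathcal E_b(A)\le(1+b^2)R/(b^2\pi)$.*

*Proof.* We have $\mathbf E[A_tY_t]=\mathbf E[A_t\eta(\mathbf X_t)]$, so Eq. (2) gives $\theta^*(b^2\pi+Q)-T=R$. Multiply by $(1+b^2)/(b^2\pi+Q)$. □

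## 3. PROPOSED PROCEDURE

The procedure post-processes a sequence of *optimistic scores* $U_t:\mathbb R^d\to\mathbb R$. The score $U_t$ is computed from the observations before round $t$ and is meant to be an upper bound on $\eta$.

The procedure begins with an audit, in which it flags everything in order to estimate $\pi$. It then works in slowly growing epochs. Each threshold is a lower confidence bound on the score achieved in the previous epoch, divided by $1+b^2$. This is a pessimistic version of Dinkelbach's iteration [13]. The use of the achieved score as a threshold also appears in [6].

**Algorithm 1.** Threshold fitting with selective labels

*Input:* scores $(U_t)$; parameter $b>0$; audit length $M$.

1. Flag the first $M$ items and set $\bar\pi=M^{-1}\sum_{t\le M}Y_t+\lambda M^{-1/2}$. If $\pi$ is known, skip the audit and set $\bar\pi=\pi$.
2. Set $\theta_0=0$. For $m=0,1,\dots$, until round $n$ is reached:
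   - For the next $n_m=\lceil e^{m/\lambda}\rceil$ rounds, play $A_t=\mathbb I\{U_t(\mathbf X_t)\ge\theta_m\}$.
   - Let $T_m$ and $Q_m$ be the averages of $A_tY_t$ and $A_t$ over these rounds, and set
   $$\theta_{m+1}=\frac{(T_m-\lambda n_m^{-1/2})_+}{b^2\bar\pi+Q_m}.$$

### 3.1. General Analysis

We first analyze Algorithm 1 for arbitrary scores. No smoothness is needed here.

**Assumption 1.** *$\pi\ge p$ for a constant $p>0$.*

**Assumption 2.** *For constants $\alpha\ge0$ and $C_0\ge1$, we have $\mathbb P_{\mathbf X}(0<|f|\le u)\le C_0u^\alpha$ for all $u>0$.*

Assumption 2 allows *ties*, that is, $\mathbb P_{\mathbf X}(f=0)>0$. As in [2], we impose it at all scales, whereas [10] needs it only for small $u$.

Set $\nu=b^2p/2$ and $c_*=\nu/(1+\nu)$. Call round $t$ an *overshoot* if

$$A_t=1,\qquad f(\mathbf X_t)<0,\qquad U_t(\mathbf X_t)-\eta(\mathbf X_t)\ge c_*|f(\mathbf X_t)|.$$

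Let $B$ be the total loss of all overshoots. Let $H$ be the event that $U_t\ge\eta$ on $\mathcal X$ for all $t\le n$.

**Proposition 3** (Post-processing bound). *Under Assumptions 1 and 2, with probability at least $1-1/n$ all thresholds of Algorithm 1 satisfy $\theta_m\le\theta^*$. Moreover,*

$$\mathcal E_b(A)\lesssim\frac{1+\mathbf EB}{n}+\mathbf P(H^c)+n^{-\frac{1+\alpha}2}+\frac Mn+M^{-\frac{1+\alpha}2}.$$

*If $\pi$ is known, the last two terms are absent.*

*Proof.* We have $\theta^*(b^2\pi+A_t)-A_tY_t=\ell_t+W_t$, where

$$W_t=A_t(\eta(\mathbf X_t)-Y_t)+b^2\pi\theta^*-f(\mathbf X_t)_+ .$$

By Eq. (2), the $W_t$ are martingale differences bounded by 2. Let $R_m$ be the average of $\ell_t$ over epoch $m$. Put $\varepsilon=2\lambda M^{-1/2}$, or $\varepsilon=0$ if $\pi$ is known. There are at most $\lambda^2+2$ epochs. By the Azuma–Hoeffding inequality, there is an event $\Omega$ of probability at least $1-1/n$ on which $0\le\bar\pi-\pi\le\varepsilon$ and every completed epoch satisfies

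$$|\theta^*(b^2\pi+Q_m)-T_m-R_m|\le\lambda n_m^{-1/2}.\tag{3}$$

Since $R_m\ge0$, Eq. (3) gives $\theta_{m+1}\le\theta^*$, which is the first claim. For $\Delta_m=(\theta^*-\theta_m)_+\le1$ it also gives

$$\Delta_{m+1}\le\frac{R_m+2\lambda n_m^{-1/2}+b^2\varepsilon}{2\nu+Q_m}.\tag{4}$$

On $\Omega\cap H$ every item with $f\ge0$ is flagged, so a loss occurs only when an item with $f<0$ is flagged. If this happens in epoch $m$ and $|f|>(1+\nu)\Delta_m$, then

$$U_t-\eta\ge\theta_m-\eta=|f|-\Delta_m\ge c_*|f|\quad\text{at }\mathbf X_t,$$

and the round is an overshoot. Hence $R_m\le(1+\nu)\Delta_mQ_m+B_m/n_m$, where $B_m$ is the part of $B$ incurred in epoch $m$. Put $\kappa=(1+\nu)/(1+2\nu)<1$. As $Q_m\le1$, Eq. (4) yields

$$\Delta_{m+1}\le\kappa\Delta_m+C\big(B_m/n_m+\lambda n_m^{-1/2}+\varepsilon\big).$$

We have $n_m/n_i\le2e^{(m-i)/\lambda}$ for $i\le m$, and $\kappa e^{1/\lambda}\le(1+\kappa)/2$. Iterating, we get $\Delta_m\le\Delta_m'+\Delta_m''$ on $\Omega\cap H$, where

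$$\Delta_m'=C\sum_{i<m}\kappa^{m-i}\frac{B_i}{n_i},\qquad\Delta_m''=C\big(\kappa^m+\lambda n_m^{-1/2}+\varepsilon\big).$$

The same two facts give $\sum_mn_m\Delta_m'\le CB$, $\sum_m n_m\kappa^m\le C$ and $\sum_mn_m\le Cn$. Since $\Delta_m\le1$, we have $\Delta_m^{1+\alpha}\le2\Delta_m'+(2\Delta_m'')^{1+\alpha}$. Therefore, on $\Omega\cap H$,

$$\sum_mn_m\Delta_m^{1+\alpha}\lesssim B+1+n^{\frac{1-\alpha}2}+n\varepsilon^{1+\alpha}.\tag{5}$$

The quantity $\Delta_m$ is determined before epoch $m$ starts. By Assumption 2, the rounds of this epoch with $|f(\mathbf X_t)|\le(1+\nu)\Delta_m$ have expected total loss at most $Cn_m\mathbf E\Delta_m^{1+\alpha}$. On $\Omega\cap H$ every other loss belongs to the audit or to an overshoot. Thus

$$nR\le M+\mathbf EB+C\,\mathbf E\sum_mn_m\Delta_m^{1+\alpha}+n\mathbf P(\Omega^c\cup H^c).$$

Bound the sum by Eq. (5) on $\Omega\cap H$ and by $Cn$ elsewhere, and apply Lemma 2. □

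## 4. NONPARAMETRIC MINIMAX ANALYSIS

### 4.1. Minimax Setup

Let $q=\lceil\beta\rceil-1$.

**Assumption 3.** *The function $\eta:\mathbb R^d\to[0,1]$ is $q$ times continuously differentiable, and $|\eta(y)-\eta_x(y)|\le L\|y-x\|_2^\beta$ for all $x,y$, where $\eta_x$ is its Taylor polynomial of degree $q$ at $x$.*

By the equivalence of norms on polynomials, the derivatives of $\eta$ up to order $q$ are bounded by $C$, and those of order $q$ are $(\beta-q)$-Hölder with constant $C$.

**Assumption 4.** *The support $\mathcal X$ is compact, and $\mathrm{Leb}(\mathcal X\cap\mathcal B(x,r))\ge c_0\mathrm{Leb}(\mathcal B(x,r))$ for all Euclidean balls with $x\in\mathcal X$ and $r\le r_0$. The law $\mathbb P_{\mathbf X}$ has a density with values in $[\mu_{\min},\mu_{\max}]\subset(0,\infty)$ on $\mathcal X$.*

**Definition 4.** *$\mathcal P(\alpha,\beta)$ is the class of distributions satisfying Assumptions 1–4.*

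We now define the exponent in (1). With the convention $1/0=\infty$, set

$$k=\beta\wedge\lceil1/\alpha\rceil,\qquad j=\lceil k\rceil-1,\qquad\mathsf e(a,s)=\frac{1+a}{2+a+(d-as)/\beta},$$

$$\gamma=\begin{cases}\mathsf e(\alpha,k),&j=0,\\ \mathsf e(\alpha,k)\wedge\mathsf e(1/j,\,j),&j\ge1.\end{cases}\tag{6}$$

The Audibert–Tsybakov exponent is $\mathsf e(\alpha,\beta)$. The table in Section 1 follows because $a\mapsto\mathsf e(a,1/a)$ is increasing.

**From now on we assume $\alpha k\le d$.** This is implied by the condition $\alpha\beta\le d$ of [2, 10]. For $d\ge2$ it is equivalent to $\alpha(\beta\wedge1)\le d$.

Balancing two monomials shows that, whenever $as\le d$,

$$\delta^{1+a}\wedge n^{-1}\delta^{-1-(d-as)/\beta}\le n^{-\mathsf e(a,s)}\quad\text{for all }\delta>0.\tag{7}$$

### 4.2. Lower Bound

In all lower bounds, $p,c_0,r_0,\mu_{\min}$ are small enough and $L,C_0,\mu_{\max}$ are large enough, in a way that does not depend on $n$.

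**Theorem 5.** *Every procedure $A$, even one that knows $\mathbb P_{\mathbf X}$, satisfies*

$$\sup_{\mathbb P\in\mathcal P(\alpha,\beta)}\mathcal E_b(A)\ge c\Big(n^{-\frac{1+\alpha}{3+\alpha}}+n^{-\gamma}\Big).$$

*The bound $cn^{-\gamma}$ remains valid if the procedure also knows $\pi$ and $\theta^*$.*

The proof is in Section 7. For the first term it uses two distributions that differ only on a cube which, under both of them, should not be flagged.

For the second term, $\eta$ approaches $\theta^*$ from below, with order of contact $s$, along a set of codimension $as$. With full feedback, the sign of $f$ near this set could be inferred by smoothness from the labels around it. Here each of those labels costs a false alarm. An order of contact smaller than $\beta$ must be an integer, which explains the ceiling in the definition of $k$.

The procedure of [10] needs $\alpha$ only to set the number of bisection steps. Our audit length depends on $\alpha$, and in general this cannot be avoided.

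**Proposition 6.** *There is a distribution $\mathbb P_0$, satisfying Assumptions 1–4 for every $\alpha$, with the following property. If a procedure has excess score $\epsilon$ under $\mathbb P_0$, then its worst excess score over $\mathcal P(0,\beta)$ is at least $c(1+n\epsilon)^{-1/2}$.*

For example, let $d\le\beta$. The optimal exponent is then $(1+\alpha)/(3+\alpha)$. A procedure that attains it for some $\alpha>0$ has exponent at most $1/(3+\alpha)<1/3$ on $\mathcal P(0,\beta)$.

### 4.3. Upper Bound

We build the scores from local polynomial ridge regressions at many resolutions. Each regression keeps only the observations at which it is still uncertain. This prevents the approximation error from accumulating when the flagged points are unevenly spread. Sorting observations by their uncertainty is an idea from linear bandits [3, 9].

Let $\mathcal D=\{2^{-i}:0\le i\le\log_2n\}$. For each *level* $\delta\in\mathcal D$, partition $\mathbb R^d$ into a grid of cubes of side $h=\delta^{1/\beta}$. Let $I_\delta(x)$ be the cube containing $x$. For a cube $I$ with center $x_I$, let $\phi_I(x)$ be the vector of monomials of degree at most $q$ in $(x-x_I)/h$. The cube keeps a set $S_I$ of rounds, initially empty, and computes

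$$V_I=\mathrm{Id}+\sum_{t\in S_I}\phi_I(\mathbf X_t)\phi_I(\mathbf X_t)^\top,\qquad\sigma_I(x)^2=\phi_I(x)^\top V_I^{-1}\phi_I(x),$$

$$\hat\eta_I(x)=\phi_I(x)^\top V_I^{-1}\sum_{t\in S_I}\phi_I(\mathbf X_t)Y_t.$$

Round $t$ is added to $S_I$ if $A_t=1$, $\mathbf X_t\in I^+$ and $\sigma_I(\mathbf X_t)>\delta$. Using the sets $S_I$ available before round $t$, we put

$$U_t(x)=\min_{\delta\in\mathcal D}\Big\{\hat\eta_{I_\delta(x)}(x)+\lambda\big(\sigma_{I_\delta(x)}(x)+\delta\big)\Big\}.\tag{8}$$

**Theorem 7.** *Algorithm 1 with the scores (8) and $M=\lceil n^{2/(3+\alpha)}\rceil$ satisfies*

$$\sup_{\mathbb P\in\mathcal P(\alpha,\beta)}\mathcal E_b(A)\lesssim n^{-\frac{1+\alpha}{3+\alpha}}+n^{-\gamma}.$$

*If $\pi$ is known, the same algorithm without the audit satisfies $\sup_{\mathbb P\in\mathcal P(\alpha,\beta)}\mathcal E_b(A)\lesssim n^{-\gamma}$.*

The proof uses two lemmas, both proved in Section 7.

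**Lemma 8.** *A cube $I$ of level $\delta$ always has $|S_I|\le C\lambda\delta^{-2}$. With probability at least $1-1/n$, at all rounds and for all cubes $I$ meeting $\mathcal X$,*

$$|\hat\eta_I(x)-\eta(x)|\le\lambda(\sigma_I(x)+\delta)\quad\text{for all }x\in I.$$

By Assumption 4, any cube $I$ of side $z\le C$ that meets $\mathcal X$ satisfies

$$\mathbb P_{\mathbf X}(I^+)\ge cz^d.\tag{9}$$

Call such a cube *tied* if $\mathbb P_{\mathbf X}(I^+\cap\{f=0\})\ge\mathbb P_{\mathbf X}(I^+)/2$. Let $N_\delta(E)$ be the number of cubes of level $\delta$ that meet a set $E$. The next lemma is the geometric core of the upper bound.

**Lemma 9.** *For $\delta\in\mathcal D$, the set*

$$E_\delta=\{x\in\mathcal X:\ 0<|f(x)|\le2\lambda^2\delta,\ I_\delta(x)\text{ is not tied}\}$$

*is a union of at most $C\lambda$ measurable sets $E$, each of which satisfies*

$$\delta\,\mathbb P_{\mathbf X}(E)\wedge\frac{N_\delta(E)}{n\delta}\lesssim n^{-\gamma}.$$

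*Proof of Theorem 7.* Lemma 8 gives $\mathbf P(H^c)\le1/n$. Since $\alpha k\le d$, we have $\gamma\le(1+\alpha)/(2+\alpha)$, so $n^{-1}$ and $n^{-(1+\alpha)/2}$ are at most $n^{-\gamma}$. By Proposition 3 it suffices to prove $\mathbf EB\lesssim n^{1-\gamma}$.

As $B\le n$, events of probability $O(1/n)$ may be ignored. We therefore work on the event where the bounds of Lemma 8 hold and all $\theta_m\le\theta^*$. On this event every item with $f=0$ is flagged.

Overshoots with $|f(\mathbf X_t)|\le2\lambda^2/n$ contribute at most $2\lambda^2$ to $B$. Assign every other overshoot to the level $\delta$ for which $\lambda^2\delta<|f(\mathbf X_t)|\le2\lambda^2\delta$. For $I=I_\delta(\mathbf X_t)$, Eq. (8) and Lemma 8 give $c_*|f|\le U_t-\eta\le2\lambda(\sigma_I+\delta)$ at $\mathbf X_t$. Hence

$$\sigma_I(\mathbf X_t)\ge(c_*\lambda/2-1)\,\delta.\tag{10}$$

There are at most $C\lambda$ levels, so we may fix one.

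*Cubes that are not tied.* By Eq. (10), the overshoot is added to $S_I$. Each cube therefore hosts at most $C\lambda\delta^{-2}$ overshoots of this level. For a set $E$ from Lemma 9, the expected number of them that fall in $E$ is at most

$$n\mathbb P_{\mathbf X}(E)\wedge C\lambda\delta^{-2}N_\delta(E).$$

Each loses at most $2\lambda^2\delta$. By Lemma 9 their expected total loss is $\lesssim n^{1-\gamma}$.

*Tied cubes.* We use the Remez-type inequality of [5]. It implies that a polynomial which is bounded by 1 in absolute value on a fraction $c$ of the volume of a cube is bounded on the whole cube by a constant depending only on $c$, $d$ and its degree.

Let $I$ be tied, and apply this to the polynomial $\sigma_I^2/\delta^2$. By Eq. (9) and the upper bound on the density, there is a constant $C_1$ such that

$$\sup_{I^+}\sigma_I>C_1\delta\quad\Longrightarrow\quad\mathbb P_{\mathbf X}\big(I^+\cap\{f=0\}\cap\{\sigma_I>\delta\}\big)\ge ch^d.$$

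Call a round *useful* if $\mathbf X_t$ falls in the set on the right. Let $t_\delta=\lceil\lambda^2\delta^{-2}h^{-d}\rceil$. The function $\sigma_I$ does not increase with time. By Chernoff's bound, outside an event of probability $e^{-c\lambda^2}$, after $t_\delta$ rounds either $\sup_{I^+}\sigma_I\le C_1\delta$ or at least $c\lambda^2\delta^{-2}$ rounds were useful. The second alternative contradicts Lemma 8, because useful rounds are flagged and added to $S_I$.

Take a union bound over the at most $Ch^{-d}$ tied cubes. By Eq. (10), none of them hosts an overshoot of this level after round $t_\delta$. By Assumption 2, the earlier overshoots have expected total loss

$$\lesssim(n\wedge t_\delta)\,\delta^{1+\alpha}\lesssim n\Big(\delta^{1+\alpha}\wedge n^{-1}\delta^{-1-(d-\alpha\beta)/\beta}\Big).$$

Since $k\le\beta$ and $\delta\le1$, Eq. (7) bounds the right-hand side by $n^{1-\mathsf e(\alpha,k)}\le n^{1-\gamma}$. □

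**Corollary 10** (One-armed contextual bandits). *Fix a known $\theta\in(0,1)$, and define $f=\eta-\theta$ and $\ell_t$ accordingly. Over the distributions satisfying Assumptions 2–4, the minimax regret $\sum_t\mathbf E\ell_t$ lies between $cn^{1-\gamma}$ and $C\lambda^Cn^{1-\gamma}$, with constants that may also depend on $\theta$.*

*Proof.* Flag when $U_t(\mathbf X_t)\ge\theta$. On $H$ every loss is an overshoot with $c_*=1$, and the bound on $\mathbf EB$ above does not use Eq. (2). The lower bound is Step 3 of the proof of Theorem 5, with $\theta^\circ=\theta$ and without the cubes $G_\pm$. □

## 5. GENERALIZATION FOR SET-VALUED CLASSIFICATION

Now let $Y\in\{1,\dots,K\}$ and $\eta_y(\mathbf X)=\mathbb P(Y=y|\mathbf X)$. At round $t$ the procedure proposes a set $\Gamma_t$ of labels. It observes $Y_t$ if $Y_t\in\Gamma_t$, and otherwise learns only that it has missed. Let $T$ and $Q$ be the averages over $t$ of $\mathbf P(Y_t\in\Gamma_t)$ and $\mathbf E|\Gamma_t|$. The score of the run is $(1+b^2)T/(b^2+Q)$. By [10, Theorem 12], the optimal score is $(1+b^2)\theta^*$, where $\theta^*$ is the unique solution of

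$$b^2\theta=\sum_{y=1}^K\mathbb E(\eta_y(\mathbf X)-\theta)_+.\tag{11}$$

**Theorem 11.** *Fix $K\ge3$. Consider the distributions for which Assumption 4 holds, each $\eta_y$ satisfies Assumption 3, and each $f_y=\eta_y-\theta^*$ satisfies Assumption 2. The minimax excess score over this class lies between $cn^{-\gamma}$ and $C\lambda^Cn^{-\gamma}$, with constants that may also depend on $K$.*

Every item has exactly one correct label, so misses can be counted and no audit is needed. The binary and set-valued scores are handled in the same way in [10]. With selective labels their minimax rates can differ.

## 6. CONCLUSION

Selective labels change the minimax rate for the F-score in two ways. The threshold has its own cost $n^{-(1+\alpha)/(3+\alpha)}$, which comes entirely from the unknown prevalence. Smoothness beyond $\lceil1/\alpha\rceil$ derivatives is less useful than with full feedback, even when the threshold is known. Our upper and lower bounds have the same exponents, but we have not determined which logarithmic factors are necessary. The dependence on a vanishing prevalence under this feedback also remains open.

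## 7. OMITTED PROOFS

*Proof of Lemma 8.* Each round added to $S_I$ multiplies $\det V_I$ by $1+\sigma_I(\mathbf X_t)^2\ge1+\delta^2$. Since $\|\phi_I\|_2\le C$ on $I^+$, we have $\log\det V_I\le C\lambda$. This proves the first claim.

By Assumption 3, $\eta=\phi_I^\top a+g$ on $I^+$, with $\|a\|_2\le C$ and $|g|\le C\delta$. Write $\phi_t=\phi_I(\mathbf X_t)$ and $\xi_t=Y_t-\eta(\mathbf X_t)$. Then

$$\hat\eta_I(x)-\phi_I(x)^\top a=\phi_I(x)^\top V_I^{-1}\Big(-a+\sum_{t\in S_I}\phi_tg(\mathbf X_t)+\sum_{t\in S_I}\phi_t\xi_t\Big).$$

We bound the three terms in parentheses in the norm $\|w\|_*=(w^\top V_I^{-1}w)^{1/2}$. The first is at most $C$. The second is at most $(\sum_{t\in S_I}g(\mathbf X_t)^2)^{1/2}\le C\sqrt\lambda$.

Whether $t$ joins $S_I$ is decided before $Y_t$ is seen, and $\xi_t$ is conditionally centered and $1/2$-sub-Gaussian. The self-normalized bound [1, Theorem 1] then states that, with probability at least $1-\epsilon$, at all times

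$$\Big\|\sum_{t\in S_I}\phi_t\xi_t\Big\|_*^2\le\tfrac12\log\big((\det V_I)^{1/2}/\epsilon\big).$$

By Eq. (9), at most $n^C$ cubes meet $\mathcal X$. Take $\epsilon=n^{-C-1}$ and a union bound. The Cauchy–Schwarz inequality gives $|\hat\eta_I-\eta|\le C\sqrt\lambda\,\sigma_I+C\delta\le\lambda(\sigma_I+\delta)$. □

For Lemma 9 we attach to each point the scale at which a function has a non-degenerate derivative, as in the localization of Fefferman and Phong [14]. In the next two lemmas, constants depend only on $d$, $\Lambda$ and the order of smoothness.

**Lemma 12.** *Let $s>0$ and $i=\lceil s\rceil-1$. Let $F$ be defined on a convex set, with derivatives up to order $i$ bounded by $\Lambda$, and with those of order $i$ being $(s-i)$-Hölder with constant $\Lambda$. Put*

$$\rho(x)=\max_{|v|\le i}|\partial^vF(x)|^{1/(s-|v|)}.$$

*Then $\rho\le C$, and for every sufficiently small constant $c_1$ the following holds.*

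*(a) If $\rho(x)\le r$, then $|\partial^vF(y)|\le Cr^{s-|v|}$ for all $|v|\le i$ and $\|y-x\|_\infty\le2r$.*

*(b) If $r/2<\rho(x)\le r$, then there is $|v|\le i$ with $|\partial^vF(y)|\ge cr^{s-|v|}$ for all $\|y-x\|_\infty\le2c_1r$.*

*Proof.* Let $\rho(x)\le r$ and $\|y-x\|_\infty\le\epsilon r$ with $\epsilon\le2$. Taylor's formula gives $|\partial^vF(y)-\partial^vF(x)|\le C\epsilon^{s-i}r^{s-|v|}$. This proves (a). For (b), take the index $v$ that attains the maximum and take $\epsilon$ small. □

Volume bounds for sublevel sets are classical, see [8]. We also need to count the cubes that meet such a set.

**Lemma 13.** *Let $i\ge1$. Let $F\in C^i([0,1]^d)$ have all derivatives up to order $i$ bounded by $\Lambda$, and suppose that $|\partial^vF|\ge1/\Lambda$ everywhere for some $|v|\le i$. Then for $0<z\le1$ the set $\{|F|\le z^i\}$ can be covered by $Cz^{1-d}\log^i(e/z)$ cubes of side $z$.*

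*Proof.* If $v=0$, the set is empty unless $z\ge c$, and the claim is trivial. For $v\ne0$ we use induction on $i$.

Let $i=1$. Then $F$ is Lipschitz and is monotone in one coordinate, with slope at least $1/\Lambda$. Split the cube into $Cz^{1-d}$ columns of width $z$ in that direction. In each column the set lies within a segment of length $Cz$, and the claim follows.

Let $i\ge2$. If $|v|<i$, the set is contained in $\{|F|\le z^{|v|}\}$ and the induction hypothesis applies. So let $|v|=i$, and obtain $v'$ from $v$ by removing one derivative. Define $\rho$ by Lemma 12 with $s=i$. Then $\{\rho\le r\}\subset\{|\partial^{v'}F|\le r\}$. By the column argument for $\partial^{v'}F$, for $r\le C$ this set meets at most $Cr^{1-d}$ cubes of any grid of side $\asymp r$. Taking $r=z$ disposes of the points with $\rho\le z$.

Every other point has $r/2<\rho\le r$ for one of at most $C\log(e/z)$ values $r=2z,4z,\dots$. Fix such an $r$, and tile $[0,1]^d$ by equal cubes of side in $[c_1r/2,c_1r]$. At most $Cr^{1-d}$ tiles contain a point with $r/2<\rho\le r$.

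Rescale such a tile to the unit cube and divide $F$ by $r^i$. By Lemma 12, the new function satisfies the hypotheses of the present lemma with $i-1$ in place of $i$. Our set becomes its sublevel set at height $(z/r)^i\le(z/r)^{i-1}$. By induction, the part of our set in the tile is covered by $C(z/r)^{1-d}\log^{i-1}(e/z)$ cubes of side $z$. Sum over the tiles and over $r$. □

*Proof of Lemma 9.* We start with a counting fact. Consider cubes of one grid of side $z\le C$ that meet $\mathcal X$, are not tied, and satisfy $|f|\le w$ on their triples. The triples have bounded overlap. By Eq. (9) and Assumption 2,

$$\text{there are at most }Cw^\alpha z^{-d}\text{ such cubes.}\tag{12}$$

Put $u=1\wedge2\lambda^2\delta$ and $h_0=u^{1/\beta}$, so that $h\le h_0\lesssim h$. Define $\rho$ by Lemma 12 for $F=f$ and $s=k$. This is allowed because $k$ is either $\beta$ or an integer not exceeding $q$. Split $E_\delta$ into

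$$E^0=E_\delta\cap\{\rho\le h_0\},\qquad E^r=E_\delta\cap\{r/2<\rho\le r\},\quad r=2h_0,4h_0,\dots$$

At most $C\lambda$ of these sets are nonempty.

*The set $E^0$.* By Lemma 12(a), $|f|\le Ch_0^k$ on $I^+$ for every cube $I$ of level $\delta$ that meets $E^0$. So Eq. (12) gives $N_\delta(E^0)\lesssim h^{\alpha k-d}$. Assumption 2 gives $\mathbb P_{\mathbf X}(E^0)\lesssim\delta^\alpha$. The claim for $E^0$ now follows from Eq. (7) with $(a,s)=(\alpha,k)$.

If $j=0$, then $\rho=|f|^{1/k}\le h_0$ on $E_\delta$, and the proof is complete. Assume from now on that $j\ge1$. Then $\beta>1$, $j<k\le j+1$ and $\alpha<1/j$.

*The sets $E^r$.* Let $J$ be a cube of the grid of side $c_1r$ that meets $E^r$. By Lemma 12, $|f|\le Cr^k$ on $J^+$. Moreover, after $J$ or $J^+$ is rescaled to the unit cube, $r^{-k}f$ satisfies the hypotheses of Lemma 13 with $i=j$. Letting $z\to0$ in that lemma shows that $J^+\cap\{f=0\}$ is a null set. So $J$ is not tied, and by Eq. (12) there are at most $Cr^{\alpha k-d}$ such cubes.

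On $E^r$ we have $r^{-k}|f|\le ur^{-k}\le(h_0/r)^k\le(h_0/r)^j$. Apply Lemma 13 in each $J$, first with $z=(ur^{-k})^{1/j}$ and then with $z=h_0/r$. This gives

$$\mathbb P_{\mathbf X}(E^r)\lesssim r^{\alpha k}(\delta r^{-k})^{1/j},\qquad N_\delta(E^r)\lesssim r^{\alpha k-d}(r/h)^{d-1}.$$

It remains to show that $\Phi_1\wedge\Phi_2\le n^{-\gamma}$ for

$$\Phi_1=\delta^{1+1/j}r^{\alpha k-k/j},\qquad\Phi_2=n^{-1}\delta^{-1-(d-1)/\beta}r^{\alpha k-1}$$

and all real $\delta,r>0$ with $\delta^{1/\beta}\le r\le1$. Values $r\in[1,C]$ change only the constants.

On the boundary $r=1$, Eq. (7) gives $\Phi_1\wedge\Phi_2\le n^{-\mathsf e(1/j,j)}$. On the boundary $r=\delta^{1/\beta}$ we have

$$\Phi_1=\delta\,r^{\alpha k+(\beta-k)/j}\le\delta^{1+\alpha},\qquad\Phi_2=n^{-1}\delta^{-1-(d-\alpha k)/\beta},$$

so $\Phi_1\wedge\Phi_2\le n^{-\mathsf e(\alpha,k)}$.

From any other point, move along the curve $x\mapsto(\delta x^w,rx)$, $x>0$, where

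$$w=\frac{k/j-1}{2+1/j+(d-1)/\beta}.$$

The ratio $\Phi_1/\Phi_2$ is constant on this curve. Hence $\Phi_1\wedge\Phi_2$ is a multiple of a power of $x$, and is monotone. Since $w<1<\beta$, the curve reaches the boundary $r=1$ as $x$ increases and the boundary $r=\delta^{1/\beta}$ as $x$ decreases. The value at $x=1$ is therefore at most the larger of the two boundary bounds, which is $n^{-\gamma}$. □

*Proof of Theorem 5.* By Lemma 2 it suffices to bound $R$ from below. Let $(a,s)$ be $(\alpha,k)$ or, if $j\ge1$, $(1/j,j)$. Put $\zeta=as$. In both cases $a\ge\alpha$ and $\zeta\le d$. Moreover, either $s=\beta$, or $s<\beta$ is an integer and $\zeta\ge1$. For a large integer $m$, set

$$\epsilon=2^{-m},\qquad\delta=\epsilon^s,\qquad m'=\lfloor ms/\beta\rfloor,\qquad h=2^{-m'}\asymp\delta^{1/\beta}.$$

*Step 1: the geometry.* We choose nested families $\mathcal K_i$ of closed dyadic subcubes of $[0,1]^{d-1}$ of side $2^{-i}$. For $d\ge2$, let $\vartheta=(d-(\zeta\vee1))/(d-1)$ and start from the whole cube. At step $i$, keep all children of each cube if $\lfloor i\vartheta\rfloor>\lfloor(i-1)\vartheta\rfloor$, and keep one child of each cube otherwise. For $d=1$ each family is a single point. In both cases $|\mathcal K_i|\asymp2^{i(d-(\zeta\vee1))}$. Define the *tower*

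$$W=\bigcup_{i=0}^m\ \bigcup_{D\in\mathcal K_i}[2^{-i},2^{1-i}]\times D .$$

Summing over the layers gives $\mathrm{Leb}(W\cap\{x_1\le z\})\le Cz^{\zeta\vee1}$.

Among the cubes of $\mathcal K_{m'}$, keep the largest class whose grid coordinates agree modulo 4. For each kept cube $D'$, form the *block* that consists of the boxes $[-\epsilon/4,0]\times D$ with $D\in\mathcal K_m$ and $D\subset D'$. The block lies in the cube $[-h,0]\times D'$. If $\zeta<1$, so that $s=\beta$ and $\epsilon=h$, also include the translates of these blocks and cubes by $-4hi$ in the first coordinate, for $1\le i<\lfloor h^{\zeta-1}\rfloor$.

We obtain blocks $Z_1,\dots,Z_N$ of equal volume. They lie in cubes $I_1,\dots,I_N$ of side $h$ whose triples are disjoint, and

$$N\asymp h^{\zeta-d},\qquad N\,\mathrm{Leb}(Z_1)\asymp\delta^a.\tag{13}$$

The set $G=W\cup Z_1\cup\dots\cup Z_N$ lies in $[-5,2]\times[0,1]^{d-1}$. It satisfies the regularity condition of Assumption 4 uniformly in $m$. Indeed, consider a ball of radius at most 1 centered in one of the boxes that make up $G$. If the radius is at most a large constant times the size of that box, the box fills a fixed fraction of the ball. Otherwise, when $\zeta\ge1$, the ball contains a cube of the tower of comparable size, lying over an ancestor of the base of the box. When $\zeta<1$, the set $G$ is a full box adjoined by a lattice of boxes of fixed density, and the claim is again clear.

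Let $\psi(x)=x_1^s$ if $s<\beta$, and $\psi(x)=(x_1)_+^\beta$ if $s=\beta$. Then $\psi\ge\delta$ on $W$ and $|\psi|\le\delta/4$ on the blocks. Let $\chi_l$ be translates and dilates of one smooth function with values in $[0,1]$, with $\chi_l=1$ on $I_l$ and $\chi_l=0$ outside $I_l^+$. For $\omega\in\{-1,1\}^N$ put

$$g_\omega=c_2\Big(-\psi+\frac\delta2\sum_{l=1}^N\omega_l\chi_l\Big),$$

where $c_2$ is a small constant. Since $\delta\le h^\beta$, these functions are $\beta$-Hölder on bounded sets, uniformly in $m$ and $\omega$. They satisfy

$$g_\omega\le-c_2\psi/2\ \text{ on }W,\qquad c_2\delta/4\le\omega_lg_\omega\le3c_2\delta/4\ \text{ on }Z_l.\tag{14}$$

*Step 2: the distributions.* Let $\mathbb P_{\mathbf X}$ be uniform on four pieces placed far apart: two translates of $G$ and two unit cubes $G_+$ and $G_-$. Put $\theta^\circ=1/(25(1+b^2))$. Define $\eta_\omega$ to be

- $\theta^\circ+g_\omega$ on the first copy of $G$,
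- $\theta^\circ+g_{-\omega}$ on the second copy,
- $\theta^\circ/2$ on $G_-$, and a constant $\tau$ on $G_+$.

Choose $c_2$ so that $|g_\omega|\le\theta^\circ/8$ within distance 1 of the box containing $G$. Extend $\eta_\omega-\theta^\circ$ to $\mathbb R^d$ with fixed smooth cutoffs.

The use of two copies with opposite signs is taken from [10]. It makes the Lebesgue integrals of $\eta_\omega$ and of $(\eta_\omega-\theta^\circ)_+$ over the two copies independent of $\omega$. Call them $J_1$ and $J_2$; then $J_1\le21\theta^\circ$ and $J_2\le C\delta$. Eq. (2) holds at $\theta^\circ$ exactly when

$$\tau-\theta^\circ+J_2=b^2\theta^\circ(\tau+\theta^\circ/2+J_1).$$

For small $\delta$, the left side is the smaller one at $\tau=\theta^\circ+(b\theta^\circ)^2$ and the larger one at $\tau=2\theta^\circ$. Fix the solution between these values. All the resulting laws $\mathbb P_\omega$ have the same marginal, the same prevalence, and the threshold $\theta^*=\theta^\circ$.

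By Eq. (14), $|f|\ge c\delta$ on the support, and $|f|\ge c$ on $G_\pm$. For $c\delta\le u\le1$,

$$\mathbb P_{\mathbf X}(|f|\le u)\le C\delta^a+Cu^{(\zeta\vee1)/s}\le Cu^a\le Cu^\alpha.$$

Hence $\mathbb P_\omega\in\mathcal P(\alpha,\beta)$.

We shall use the following two-point bound. Let $\mathbb P$ and $\mathbb P'$ have the same marginal. Let their regression functions be bounded away from 0 and 1, agree outside a set $S$, and differ by at most $C\delta$ on $S$. By the chain rule, the Kullback–Leibler divergence between the laws of the observations is at most $C\delta^2\mathsf N(S)$, where $\mathsf N(S)$ is the expected number of flagged items in $S$ under $\mathbb P$.

Suppose that on a set $Z$ the corresponding functions $f$ and $f'$ have opposite signs and absolute values at least $c\delta$. The Bretagnolle–Huber inequality [21, Lemma 2.6] states that the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. Apply it to $A_t$ given $\mathbf X_t=x\in Z$, noting that $\mathbf X_t$ is independent of the past. The expected total losses on $Z$ under the two laws then satisfy

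$$\mathsf L(Z)+\mathsf L'(Z)\ge c\,n\delta\,\mathbb P_{\mathbf X}(Z)\exp\big(-C\delta^2\mathsf N(S)\big).\tag{15}$$

*Step 3: the term $n^{-\gamma}$.* Let $w$ be the probability of one block. By Eq. (13), $w\asymp\delta^{a+(d-\zeta)/\beta}$. Choose $m$ so that $nw\delta^2\asymp1$.

Let $S_l$ be the union of the two copies of $I_l^+$. Let $\omega^l$ be $\omega$ with its $l$th sign reversed. Each flag in a tower loses at least $c\delta$, so under $\mathbb P_\omega$

$$\mathsf N(S_l)\le2nw+C\,\mathsf L_\omega(S_l)/\delta.$$

If $\mathsf L_\omega(S_l)\le1/\delta$, then $\delta^2\mathsf N(S_l)\le C$, and Eq. (15) applies with $Z=Z_l$. In either case,

$$\mathsf L_\omega(S_l)+\mathsf L_{\omega^l}(S_l)\ge c\,nw\delta.$$

Sum over the disjoint sets $S_l$ and average over $\omega$. For some $\omega$ we get

$$R\ge cNw\delta\ge c\delta^{1+a}\ge cn^{-\mathsf e(a,s)}.$$

The two choices of $(a,s)$ give the bound $cn^{-\gamma}$, with $\mathbb P_{\mathbf X}$, $\pi$ and $\theta^*$ known.

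*Step 4: the term $n^{-(1+\alpha)/(3+\alpha)}$.* Take $(a,s)=(\alpha,k)$ and choose $m$ so that $\delta\asymp n^{-1/(3+\alpha)}$. Let $\mathbb P=\mathbb P_\omega$ with $\omega=(1,\dots,1)$, and put $\theta'=\theta^\circ+c_2\delta$. The function

$$\Psi(\theta)=b^2\theta\int_{\mathcal X}\eta\,dx-\int_{\mathcal X}(\eta-\theta)_+\,dx$$

is Lipschitz and vanishes at $\theta^\circ$. Define $\mathbb P'$ by subtracting the constant $\Psi(\theta')/(b^2\theta')$, which is $O(\delta)$, from $\eta$ on $G_-$. Both regression functions are below both thresholds on $G_-$. So the second integral is unchanged, and the threshold of $\mathbb P'$ is exactly $\theta'$.

Let $Z$ be the union of the blocks in the first copy of $G$. By Eq. (14), $f\ge c_2\delta/4$ and $f'\le-c_2\delta/4$ on $Z$. On the rest of the two copies $f'\le f<0$, and $|f'|\ge c$ on $G_\pm$. Hence $\mathbb P'\in\mathcal P(\alpha,\beta)$, by the computation in Step 2.

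Under $\mathbb P$, each flag in $G_-$ loses $\theta^\circ/2$. If $\mathsf N(G_-)\ge\delta^{-2}$, then $R\ge c/(n\delta^2)$ under $\mathbb P$. Otherwise Eq. (15) with $S=G_-$ gives $R\ge c\delta^{1+\alpha}$ under $\mathbb P$ or under $\mathbb P'$. Both bounds are of order $n^{-(1+\alpha)/(3+\alpha)}$. □

*Proof of Proposition 6.* In Step 2 above, replace the two copies of $G$ by a unit cube $Z$ on which $\eta=\theta^\circ$, and solve for $\tau$ as before. Call this law $\mathbb P_0$. On its support either $f=0$ or $|f|\ge c$, so Assumption 2 holds for every $\alpha$. By Lemma 2, $\mathsf N(G_-)\le Cn\epsilon$ under $\mathbb P_0$.

As in Step 4, change $\eta$ on $G_-$ by $O(\delta)$ to obtain $\mathbb P_\pm\in\mathcal P(0,\beta)$ with thresholds $\theta^\circ\pm\delta$. Take $\delta=c(1+n\epsilon)^{-1/2}$ with $c$ small. By Pinsker's inequality, the law of the observations under each of $\mathbb P_\pm$ is within $1/4$ in total variation of their law under $\mathbb P_0$. Hence, given $\mathbf X_t\in Z$, the probabilities of a wrong decision under $\mathbb P_+$ and $\mathbb P_-$ sum to at least $1/2$. Each wrong decision loses $\delta$, so $R\ge c\delta$ under one of the two laws. □

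*Proof of Theorem 11.* Put

$$\ell_t=\sum_y\big(f_y(\mathbf X_t)_+-\mathbb I\{y\in\Gamma_t\}f_y(\mathbf X_t)\big).$$

By Eq. (11), $\theta^*(b^2+Q)-T=R$. Since $0\le Q\le K$, the excess score is of the same order as $R$.

For the upper bound, build a score $U_{t,y}$ for each class as in Eq. (8), from the rounds with $y\in\Gamma_t$ and the responses $\mathbb I\{Y_t=y\}$. Run Algorithm 1 with no audit, with $\bar\pi=1$, and with $\Gamma_t=\{y:U_{t,y}(\mathbf X_t)\ge\theta_m\}$. Here $T_m$ and $Q_m$ are the averages of $\mathbb I\{Y_t\in\Gamma_t\}$ and $|\Gamma_t|$.

Eq. (3) holds with $\pi$ replaced by 1, since the martingale differences are still bounded. Take $\nu=b^2/(2K)$. As $Q_m\le K$, the contraction factor becomes $\kappa=(1+\nu)K/(b^2+K)<1$. The rest of the proof of Proposition 3 is unchanged, with $B$ summed over the classes. The proof of Theorem 7 bounds the expected contribution of each class by $\lesssim n^{1-\gamma}$.

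For the lower bound, let $\theta^\circ=1/(b^2+5/2)$ and let $\mathbb P_{\mathbf X}$ be uniform on the two copies of $G$. Define $\eta_1=\eta_\omega$ as in Step 2, with this $\theta^\circ$ and without $G_\pm$. Put

$$\eta_2\equiv(1+b^2)\theta^\circ-\mathbb E(\eta_1(\mathbf X)-\theta^\circ)_+,\qquad\eta_3=1-\eta_1-\eta_2,\qquad\eta_y\equiv0\ \text{ for }y>3.$$

The constant $\eta_2$ does not depend on $\omega$. For small $\delta$ we have $\eta_2\ge\theta^\circ+c$ and $\eta_3\in[\theta^\circ/4,3\theta^\circ/4]$. So Eq. (11) holds at $\theta^\circ$, and these laws belong to the class.

A round contributes to the divergence between $\mathbb P_\omega$ and $\mathbb P_{\omega^l}$ only if $\mathbf X_t\in S_l$ and $\Gamma_t$ contains 1 or 3. It then contributes at most $C\delta^2$. Outside the blocks, every such round loses at least $c\delta$. Step 3 therefore applies, with these rounds counted as flags. □
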